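\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\Gmh}{\widehat{\mathcal{G}}}
\newcommand{\NE}{\mathcal{NE}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sig}{\Sigma_2^{\mathrm{P}}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\BPP}{\mathrm{BPP}}

\begin{document}
\title{Learning Sparse Polymatrix Games Is Harder Than Solving Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of recovering, from observed play, a polymatrix game with the same pure Nash equilibria as the game that generated the data. Known polynomial time methods need conditions on the data distribution. We determine the complexity of the problem without such conditions. Given the complete list of equilibria of a two-action game with $p$ players, constant degree, bounded integer payoffs and no ties, it is $\Sig$-hard to find any polymatrix game with those equilibria. This holds even if the output may be dense and may have $2^{p^{\eta}}$ spurious equilibria, for a constant $\eta>0$. Hence there is no polynomial time learner unless $\NP=\RP$, and an oracle for computing equilibria does not give one unless the polynomial hierarchy collapses. A $\Sig$ oracle does suffice, and deciding whether a list of profiles is the equilibrium set of a polymatrix game is $\Sig$-complete. Exact recovery is NP-hard already at degree five.
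\end{abstract}

\section{Introduction and Related Work}

\paragraph{Motivation.}
A game learned from behavioral data is used through its equilibria. One reads off from them which outcomes are stable, or which players are most influential \cite{IO}. It is therefore not enough that the observed outcomes be equilibria of the learned game, since the game with zero payoffs achieves that. The learned game must also rule out the outcomes that are not stable. For this reason, the standard goal is a game with \emph{the same} pure-strategy Nash equilibria as the true game \cite{HO,GH16,GH17,GH}.

Ghoshal and Honorio \cite{GH} asked whether sparse polymatrix games can be learned in this sense in polynomial time, and analyzed group-regularized logistic regression. Their guarantee involves two quantities that depend on the data distribution: the least eigenvalue $C_{\min}$ of a Hessian, and the norm $\nu$ of an expected gradient. At degree $d$, their condition for exact recovery requires payoff gaps of order $d\nu/C_{\min}$, however many samples are drawn. We ask whether a better algorithm can do without such conditions. We show that none can, even if it is given every equilibrium and can solve games for free, unless the polynomial hierarchy collapses.

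\paragraph{Related Work.}
Maximum likelihood estimation of graphical games was studied in \cite{HO,H}; exact maximization is not known to be efficient. The polynomial time methods of \cite{GH16,GH17,GH} rest on conditions like those above. Garg and Jaakkola \cite{GJ} showed that a max-margin objective is NP-hard to optimize over trees, which concerns one estimator and one class of outputs. In inverse game theory the observed play must be an equilibrium, but other equilibria are not excluded \cite{KS15,BPBC}. For a known graph this is a linear program. In revealed preference theory, rationalizing choices from several subgames of a normal-form game is NP-complete \cite{Gal}. The problem of unintended equilibria also arises when storing patterns in a threshold network \cite{Nea}.

The closest result outside game theory is due to Kavvadias and Sideri \cite{KS98}: deciding whether a list is the solution set of a 3-CNF is coNP-complete. There the formula is easy to find when it exists, because one can take all clauses consistent with the list. A polymatrix game has only a few linear constraints per player, so a learner must choose among the consistent ones. Restricting the form of the output is a classical source of NP-hardness in learning \cite{PV}. With labeled examples, however, an NP oracle removes that obstacle, since it finds a short consistent hypothesis \cite{BEHW}. For games it does not.

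\paragraph{Our Contributions.}
Our main result (Theorem \ref{thm:main}) is that learning sparse polymatrix games is hard for $\Sig=\NP^{\NP}$, the second level of the polynomial hierarchy. By comparison, deciding whether a graphical game has a pure equilibrium is NP-complete \cite{GGS}. The result holds in a setting that favors the learner:
\begin{enumerate}[(i)]
\item The true game has two actions per player, constant in-degree and out-degree, and bounded integer payoffs. Every deviation from an equilibrium loses at least $2$.
\item There are polynomially many equilibria, and the learner is given all of them without noise.
\item The output may have any graph and any payoffs. It must keep the true equilibria, but it may have $2^{p^\eta}$ spurious ones.
\end{enumerate}
Theorem \ref{thm:suff} gives a matching upper bound, and Theorem \ref{thm:five} proves NP-hardness at degree five. To our knowledge, no hardness result was known for this problem with unrestricted polymatrix output.

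The main difficulty is that a dense payoff function sees all players at once, while a short list of equilibria constrains it very little. We construct a list against which every consistent linear inequality is, in effect, able to read only logarithmically many variables.

Several ingredients are borrowed. Lemma \ref{lem:gap} is a version of Umans's inapproximability theorem for succinct set cover \cite{U}. Listing points that imitate solutions locally is the idea of \cite{KS98}. We use the nets of Rabani and Shpilka \cite{RS}, amplified in the manner of Hoza and Zuckerman \cite{HZ}. Hiding a variable in a parity is standard, as is splitting a linear form into a head and a tail \cite{MS,Ser}. The midpoint argument in Theorem \ref{thm:five} goes back to \cite{J,KW}.

\section{Notation and Problem Formulation}

\paragraph{Polymatrix games.}
Each player $i\in[p]$ has an action set $\A_i$ of size $m_i$, with $2\le m_i\le m$, and a payoff
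\[
u^i(x)=u^{i,i}(x_i)+\sum_{j\in\mathcal N_i}u^{i,j}(x_i,x_j).
\]
The players in $\mathcal N_i$ \emph{influence} $i$. The game has \emph{degree} $d$ if $|\mathcal N_i|\le d$ for all $i$.

We call a game \emph{simple of degree $d$} if $\A_i=\{\pm1\}$ and $u^i(x)=x_ih_i(x)$. Here $h_i$ is an affine function of at most $d$ other players, has integer coefficients in $[-d,d]$, and takes only odd values.

\paragraph{Nash equilibria.}
We write $\NE(\Gm)$ for the set of pure profiles at which no player gains by deviating. In a simple game these are the solutions of $x_i=\operatorname{sign}h_i(x)$ for all $i$, and every deviation from one of them loses at least $2$. The choices $h_i=\pm x_j$, $h_i=x_j+x_k-1$ and $h_i=x_j+x_k+1$ give copy, NOT, AND and OR gates. A directed cycle of two or more copy gates holds one \emph{free bit}.

\paragraph{Observation model.}
We use the two noise models of \cite{GH}. Under \emph{local noise}, a uniformly random equilibrium is drawn. Independently for each $i$, action $i$ is kept with probability $q_i>1/2$ and otherwise replaced by a uniformly random other action. Under \emph{global noise}, one sees a uniformly random equilibrium with probability $q$, and otherwise a uniformly random non-equilibrium. We include the noiseless case in both models, and take the noise parameters to be known rational constants.

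A learner draws independent observations and must output a polymatrix game $\Gmh$, on the same players and actions, such that $\NE(\Gmh)=\NE(\Gm)$ with probability at least $2/3$. We call it \emph{efficient} if it runs in time polynomial in $p$ and $|\NE(\Gm)|$. This is a weaker demand than time polynomial in $p$.

\paragraph{Halfspaces, terms and witnesses.}
A \emph{halfspace} is a subset of a cube $\{\pm1\}^N$ of the form $\{f>0\}$, with $f$ affine. Its \emph{density} is its size divided by $2^N$. The intersection of a halfspace with a subcube is a halfspace, as one sees by giving the fixed coordinates large weights. A \emph{term of width $k$} is a condition that fixes $k$ coordinates. A point \emph{avoids} a list of terms if it satisfies none of them.

For a Boolean circuit $\varphi(y,y')$, a \emph{witness} is a string $y$ such that $\varphi(y,y')=1$ for every $y'$. Deciding whether a witness exists is $\Sig$-complete \cite{Sto}.

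\section{Method}

We first describe a learner that separates the statistical part of the problem from the computational part. A \emph{pattern} $a$ assigns actions to a set $W$ of $d+1\le p$ players. Let $\mu(a)$ be the fraction of equilibria that contain $a$. Let $\theta$ be a lower bound on the nonzero values of $\mu$; one may always take $\theta=1/|\NE(\Gm)|$. Under local noise, put $\rho_i=(m_iq_i-1)/(m_i-1)$ and $\rho=\min_i\rho_i$. From observations $x^{(1)},\dots,x^{(n)}$ compute
\[
\widehat\mu(a)=\frac1n\sum_{l=1}^n\ \prod_{i\in W}\frac{\mathbf 1[x^{(l)}_i=a_i]-(1-\rho_i)/m_i}{\rho_i}.
\]
The first stage defines $\widehat Y$ as the set of profiles all of whose patterns have $\widehat\mu(a)\ge\theta/2$. This is Valiant's elimination algorithm \cite{V} with a correction for noise. The second stage searches for a game of degree $d$ whose equilibrium set is $\widehat Y$.

\section{Sufficient Conditions}

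The following lemma bounds the search in the second stage. All lemmas are proved in Appendix \ref{app}.

\begin{lemma}[Short payoffs]\label{lem:short}
Every polymatrix game of degree $d$ has the same equilibria as one of degree $d$ whose payoffs are integers with $\mathrm{poly}(p,m)$ bits.
\end{lemma}

\begin{theorem}\label{thm:suff}
Let $\Gm$ have degree $d$, and suppose that we have
\[
n\ge 8\,\theta^{-2}\rho^{-2(d+1)}\ln\bigl(2(pm)^{d+1}/\delta\bigr)
\]
observations under local noise. Then with probability at least $1-\delta$ the method returns a game $\Gmh$ with $\NE(\Gmh)=\NE(\Gm)$. For fixed $d$ and $m$, it runs in time $\mathrm{poly}(n,p)$ with a $\Sig$ oracle.
\end{theorem}

\begin{proof}
If the true action is $x_i$, then $a_i$ is reported with probability $\rho_i\mathbf 1[x_i=a_i]+(1-\rho_i)/m_i$. So $\widehat\mu(a)$ is an average of independent variables with mean $\mu(a)$ and absolute value at most $\rho^{-(d+1)}$. There are at most $(pm)^{d+1}$ patterns. By Hoeffding's inequality, all errors are below $\theta/2$ with probability at least $1-\delta$.

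Whether a player is best responding is decided by one pattern. Hence a profile is an equilibrium exactly when each of its patterns occurs in some equilibrium, and $\widehat Y=\NE(\Gm)$. The second stage asks for a short description of $\Gmh$ such that, for all $x$, we have $x\in\NE(\Gmh)$ if and only if $x\in\widehat Y$. One exists by Lemma \ref{lem:short}, and a $\Sig$ oracle finds it bit by bit.
\end{proof}

\begin{remark}\label{rem:member}
By the same argument, deciding whether a given list is the equilibrium set of a polymatrix game is in $\Sig$, with or without a bound on the degree.
\end{remark}

\section{Necessary Conditions}

We now show that no method can avoid the cost of the second stage. Our lower bounds treat players as a budget. One additional player can forbid one term, and no player can forbid more than two halfspaces.

\begin{lemma}[Forbidding terms]\label{lem:terms}
Take a simple game and $\Lambda$ terms of width at most $k$ in the actions of its players. One can add a \emph{checker} for each term, and two further players, with the following effect. The new equilibria are the old equilibria that avoid the terms, with all new players playing $-1$. The new payoffs are simple of degree $k+1$, and each new player influences one player. An old player keeps its payoff, and the only new players it influences are the checkers of the terms in which it occurs.
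\end{lemma}

\begin{lemma}[Two halfspaces per player]\label{lem:half}
In a two-action polymatrix game, the profiles at which player $i$ plays $a$ and prefers to deviate form a halfspace. An affine function defining it can be computed from the payoffs in polynomial time. In particular, the non-equilibria form a union of $2p$ halfspaces.
\end{lemma}

Checkers are constant on the equilibria, so the data need not reveal which terms they forbid. To make this choice matter, we repeat one covering problem for many values of a \emph{tag}, until almost the whole budget is spent on covering. The next theorem shows the idea in its simplest form.

\begin{theorem}\label{thm:five}
Given a list $Y\subseteq\{\pm1\}^p$, it is NP-hard to distinguish the case where $Y$ is the equilibrium set of a simple game of degree $5$ from the case where it is the equilibrium set of no polymatrix game. Unless $\NP=\RP$, simple games of degree $5$ have no efficient learner.
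\end{theorem}

\begin{proof}
Deciding whether a triangle-free graph has a vertex cover of size $k$ is NP-hard \cite{Pol}. We may assume that the graph has at least $k$ vertices, none of them isolated. Take $19$ disjoint copies of it, with edge set $E$, and put $K=19k$.

A \emph{register} with $M$ values consists of $M-1$ free bits, the $M-1$ terms that force them to be nonincreasing, and $M$ gates that indicate the value. With its checkers it has fewer than $4M$ players. Take two registers $e_1,e_2$ with values in $E$. Add OR gates indicating whether $j\in e_1$ and whether $j\in e_2$, for each vertex $j$. Forbid each pair of distinct edges that intersect. Let $M$ be the number of players used so far, counting checkers and the two further players of Lemma \ref{lem:terms}. Add two registers $t_1,t_2$ with values in $[M]$. Finally, for a set $J$ of $K$ vertices, forbid the $KM$ terms
\[
t_1=t,\quad t_2=t,\quad j\in e_1,\quad j\in e_2\qquad(t\in[M],\ j\in J).
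\]
The game is simple of degree $5$. It has at most $9M$ players besides these last $KM$ checkers.

Let $x(t_1,t_2,e_1,e_2)$ be the profile with the given register values, with correct gate values, and with $-1$ for the players added by Lemma \ref{lem:terms}. Define
\[
Y=\{x(t_1,t_2,e_1,e_2):\ e_1\cap e_2=\emptyset,\ \text{ or }\ e_1=e_2\text{ and }t_1\ne t_2\}.
\]
This list does not depend on $J$. It is the equilibrium set whenever $J$ is a vertex cover.

Conversely, suppose that $\NE(\Gmh)=Y$. The halfspaces of Lemma \ref{lem:half} miss $Y$ and cover all points $x(t,t,e,e)$. Since checkers play $-1$ at these points, at most $(K+18)M$ of the halfspaces contain any of them. Each coordinate of $x(\cdot)$ depends on at most one argument, so
\begin{align*}
x(t,t,e,e)+x(t',t',e',e')&=x(t,t',e,e)+x(t',t,e',e'),\\
x(t,t,e,e)+x(t,t,e',e')&=x(t,t,e,e')+x(t,t,e',e).
\end{align*}
The points on the right lie in $Y$ when $t\ne t'$ and when $e\cap e'=\emptyset$, respectively. Thus the points $x(t,t,e,e)$ in one halfspace have a single tag and pairwise intersecting edges. In a triangle-free graph such edges share a vertex. Some tag is served by at most $K+18$ halfspaces, which gives a vertex cover of size at most $19k+18$. One of the copies then has a cover of size at most $k$.

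This cover can be computed from $\Gmh$ and checked, and observations can be simulated from $Y$. So an efficient learner would put vertex cover in $\RP$.
\end{proof}

To reach $\Sig$, we replace the edges by exponentially many sets that are described by a formula. The next lemma provides such a covering problem, with a gap of $s$ between the two cases.

\begin{lemma}[Hitting sets with a gap]\label{lem:gap}
Let $\varphi(y,y')$ have at most $s$ gates, with $y\in\{0,1\}^s$. In time $\mathrm{poly}(s)$ one can construct a set $X$, an integer $K\le|X|$, and a 3-CNF $\psi_0$ whose solutions project onto the indicator vectors of a family $\U$ of nonempty subsets of $X$, such that:
\begin{enumerate}[(i)]
\item If $\varphi$ has a witness, then some set of size $K$ meets every member of $\U$.
\item From any set of size at most $sK$ that meets every member of $\U$, one can compute in polynomial time a list of strings containing a witness.
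\end{enumerate}
\end{lemma}

We also need small sets that meet all halfspaces of moderate density. Rabani and Shpilka \cite{RS} construct, deterministically and in time $\mathrm{poly}(N,1/\varepsilon)$, a subset of $\{\pm1\}^N$ that meets every halfspace of density at least $\varepsilon$. Let $V$ be such a set for $\varepsilon=1/(2N^2)$. A \emph{$T$-patchwork} is specified by endpoints $0=i_0\le i_1\le\dots\le i_T=N$ and by $T$ elements of $V$. It is the vector that agrees with the $k$th element on the coordinates in $(i_{k-1},i_k]$.

\begin{lemma}[Patchworks]\label{lem:patch}
Every halfspace of density at least $N^{-T}$ contains a $T$-patchwork.
\end{lemma}

Each coordinate of a patchwork is certified by three entries of its specification, however large $T$ is. This will let a small number of checkers enforce membership in a much larger list.

\paragraph{Parameters.}
Fix $\varphi$ and apply Lemma \ref{lem:gap}. By padding, we assume that $s$ exceeds any absolute constant we need. Let $M=\mathrm{poly}(s)$ be at least $s$, at least $|X|$, and at least the size of $\psi_0$. Identify $X$ with a subset of $\Z_M$. Put $N=M^5$, and let $\kappa\ge6$ be an absolute integer constant with $|V|\le M^\kappa$. Set
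\[
w=8\kappa+16,\qquad T=320(w+3),\qquad \ell=\lceil\ln(4M^{w+2})\rceil,\qquad L=400\ell .
\]
Then $w$ and $T$ are absolute constants, and $L=O(\log s)$. Since $2^\ell\le M^{w+3}$, every halfspace of density at least $2^{-4L}$ contains a $T$-patchwork.

\paragraph{Tags.}
A \emph{tag} is a vector $t\in\Z_M^w$. Introduce variables $o_{c,i}$ for $0\le c\le w$ and $i\in\Z_M$, arranged in $w+1$ \emph{rows} indexed by $c$. Adding a circuit of size $O(M^2)$ to $\psi_0$, we obtain a 3-CNF $\psi$ whose solutions have exactly the following rows, for some tag $t$ and some $U\in\U$:
\[
\text{row }0\text{ is the indicator of }U+t_1,\qquad \text{row }c\text{ is the indicator of }\{t_c\}\quad(1\le c\le w).
\]
The formula $\psi$ has at most $M^3$ variables and at most $M^3$ clauses. No solution has a zero row. For a tag $t$ and $j\in X$, let
\[
\tau(t,j)=\{o_{0,j+t_1},\,o_{1,t_1},\dots,o_{w,t_w}\}.
\]
A solution with parameters $(t,U)$ is $1$ on all of $\tau(t,j)$ exactly when $j\in U$. The shift by $t_1$ spreads the uses of row $0$ evenly, which will bound the out-degree.

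\paragraph{Bits.}
A \emph{point} is a vector of $\pm1$ bits of two kinds.
\begin{itemize}
\item Each variable $v$ of $\psi$ has a \emph{block} of four bits. The block can be written uniquely as
\begin{equation}\label{eq:block}
\bigl(r_v,\ a_vr_v,\ r'_v,\ (-1)^{z_v}a_vr'_v\bigr),\qquad z_v\in\{0,1\},\quad a_v,r_v,r'_v\in\{\pm1\}.
\end{equation}
We call $z$ the \emph{assignment} of the point.
\item Each clause $C$ of $\psi$ has two \emph{memories}, $(C,1)$ and $(C,2)$. The memories with second index $b$ form \emph{bank} $b$.
\end{itemize}
Let $Z(z)$ be the set of all points with assignment $z$. Let $Z$ be the union of the sets $Z(z)$ over the solutions $z$ of $\psi$. These are the points that a learned game will struggle to exclude.

A memory is just long enough to store a \emph{label}, which consists of a row index $c$ and the specifications of three $T$-patchworks $\zeta,a,r$. A label has a constant number of entries, each with at most $M^\kappa$ possible values. We write each entry as $\kappa$ digits in $[M]$. To \emph{store the label with sign} $\epsilon\in\{\pm1\}$, write each digit $k$ as a strip of $k$ bits equal to $\epsilon$ followed by $M+1-k$ bits equal to $-\epsilon$.

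There are $O(M^4)$ bits in all. So we can assign one coordinate of $\zeta$, one coordinate of $a$ and two coordinates of $r$ to each block, and one further coordinate of $r$ to each memory bit.

\paragraph{The list.}
For a label $\lambda=(c,\zeta,a,r)$, a bank $b$ and a sign $\epsilon$, define the point $\xi(\lambda,b,\epsilon)$ as follows.
\begin{enumerate}
\item Put $z_v=0$ on row $c$, and $z_v=(1-\zeta_v)/2$ elsewhere. Fill the blocks by \eqref{eq:block}.
\item For every clause $C$ that is false under $z$, the memory $(C,b)$ is \emph{active}. It stores $\lambda$ with sign $\epsilon$.
\item Every other memory bit equals its coordinate of $r$.
\end{enumerate}
Let $S$ be the set of these points. It can be listed in time $\mathrm{poly}(s)$. Each of its points has a zero row, so $S\cap Z=\emptyset$. The active memories make $S\cup Z$ cheap to describe: any false clause carries a full description of the point in which it is false.

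\begin{lemma}[Local description]\label{lem:local}
One can construct in polynomial time at most $M^w$ terms of constant width such that $S\cup Z$ is exactly the set of points that avoid them.
\end{lemma}

The next lemma is the core of the proof. A halfspace that misses $S$ removes very little of $Z(z)$, unless a short list of variables attached to the halfspace contains a $1$ of $z$ in every row. It is essential that this list does not depend on $z$.

\begin{lemma}[A consistent halfspace reads few variables]\label{lem:read}
Let $f$ be an affine function with $f\le0$ on $S$. There is a set $D(f)$ of at most $3L$ variables, computable from $f$ in polynomial time, with the following property. Suppose that $z$ satisfies $\psi$, and that for some row $c$, every variable of $D(f)$ in row $c$ is $0$ under $z$. Then $f>0$ on at most a $2e^{-\ell}$ fraction of $Z(z)$.
\end{lemma}

We can now prove the main result.

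\begin{theorem}\label{thm:main}
There are absolute constants $d$ and $\eta>0$, and a deterministic polynomial time map from circuits $\varphi$ to nonempty lists $Y\subseteq\{\pm1\}^p$ of size $\mathrm{poly}(p)$, with the following properties.
\begin{enumerate}[(i)]
\item If $\varphi$ has a witness, then $Y=\NE(\Gm)$ for a simple game $\Gm$ of degree $d$ in which each player influences at most two others.
\item Let $\Gmh$ be any polymatrix game with $Y\subseteq\NE(\Gmh)$ and $|\NE(\Gmh)\setminus Y|\le2^{p^\eta}$. Then $\varphi$ has a witness. If the payoffs are rational, a list of strings containing a witness can be computed from $\varphi$ and $\Gmh$ in polynomial time.
\end{enumerate}
In particular, deciding whether a list of profiles is the equilibrium set of a polymatrix game is $\Sig$-complete.
\end{theorem}

\begin{proof}
Let $J\subseteq X$ have size $K$. Take the terms of Lemma \ref{lem:local}. For each tag $t$ and each $j\in J$, add the $8^{w+1}$ terms which say that all variables in $\tau(t,j)$ equal $1$. Each row variable lies in exactly $KM^{w-1}$ of these sets $\tau(t,j)$. Hence neither the number of terms nor the number of occurrences of any bit depends on $J$.

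Represent each bit by a cycle of copy gates, with one player for each occurrence and at least two players. Forbid the terms by Lemma \ref{lem:terms}, using a separate player for each occurrence. This gives a simple game $\Gm_J$ of constant degree, in which each player influences at most two others. It has $p=\Theta(KM^w)$ players. Let $\iota$ map a point to the profile in which each cycle holds its bit and all other players play $-1$. The map $\iota$ is affine, injective and independent of $J$. We define $Y=\iota(S)$.

For (i), choose $J$ by Lemma \ref{lem:gap}(i). Points of $S$ avoid the added terms, because they have a zero row. A point of $Z$ with parameters $(t,U)$ satisfies one of the added terms for $\tau(t,j)$, where $j\in J\cap U$. By Lemma \ref{lem:local}, $\NE(\Gm_J)=Y$.

For (ii), choose $\eta$ so that $p^\eta\le\sqrt s$, which is possible since $p=\mathrm{poly}(s)$. We use only that the non-equilibria of $\Gmh$ form a union of $P\le p^{1+\eta}$ halfspaces, which holds by Lemma \ref{lem:half}. Composing with $\iota$ gives $P$ affine functions $f$, each nonpositive on $S$. Since $P=O(\sqrt s\,KM^w)$, $K\le M$ and $L=O(\log s)$, we have
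\begin{equation}\label{eq:budget}
P\le M^{w+2}\qquad\text{and}\qquad P\,(3L)^{w+1}\le sKM^w .
\end{equation}
Say that $f$ \emph{sees} the pair $(t,j)$ if $\tau(t,j)\subseteq D(f)$. The set $\tau(t,j)$ determines the pair, so each $f$ sees at most $(3L)^{w+1}$ pairs. By \eqref{eq:budget} there is a tag $t$ for which
\[
J_t=\{j\in X:\ \text{some $f$ sees }(t,j)\}
\]
has size at most $sK$. Such a tag can be found in polynomial time.

We claim that $J_t$ meets every member of $\U$. Suppose that it misses $U$, and let $z$ be a solution of $\psi$ with parameters $(t,U)$. If $D(f)$ contained a $1$ of $z$ in every row, then $f$ would see $(t,j)$ for some $j\in U$. So Lemma \ref{lem:read} applies to every $f$. Together, the $P$ halfspaces contain at most a fraction $2Pe^{-\ell}\le1/2$ of $Z(z)$. The remaining points are mapped by $\iota$ to equilibria of $\Gmh$ outside $Y$. There are at least $8^M/2>2^{p^\eta}$ of them, a contradiction. This proves the claim, and Lemma \ref{lem:gap}(ii) gives the required list.

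The last statement follows from (i), (ii) and Remark \ref{rem:member}.
\end{proof}

\begin{corollary}
Consider simple games of the degree $d$ in Theorem \ref{thm:main}, observed without noise or under either noise model. Suppose that an efficient algorithm outputs, with probability at least $2/3$, a polymatrix game that has all the true equilibria and at most $2^{p^\eta}$ others. Then $\NP=\RP$. If such an algorithm exists with an NP oracle, then the polynomial hierarchy collapses to $\BPP^{\NP}$.
\end{corollary}

\begin{proof}
Given $\varphi$, compute $Y$ and use it to simulate observations, up to negligible error. Run the algorithm for its allotted time, and apply the procedure of Theorem \ref{thm:main}(ii) to its output. Accept if one of the resulting strings is a witness. This never accepts wrongly, and it accepts with probability above $1/2$ when a witness exists.

If $\varphi$ has no variables $y'$, a witness is a satisfying assignment and can be checked directly. This gives $\NP=\RP$. In general a witness can be checked with an NP oracle, so $\NP^{\NP}\subseteq\BPP^{\NP}$. The collapse follows because the implication from $\NP\subseteq\BPP$ to $\mathrm{PH}\subseteq\BPP$ \cite{Zac} holds relative to every oracle.
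\end{proof}

\begin{remark}
An NP oracle can find pure and mixed equilibria of a polymatrix game, and can find a spurious equilibrium of any proposed game. So none of these abilities makes learning tractable, unless the hierarchy collapses. Nor is the obstacle statistical. The list $Y$ can be recovered in polynomial time without noise, and also under local noise of a known common rate \cite{DST}.
\end{remark}

\begin{remark}
The corollary also excludes learners that run in time $\mathrm{poly}(p,1/\varepsilon)$ and match the uniform distribution on equilibria within total variation distance $\varepsilon$. Indeed, $\varepsilon<1/|Y|$ forces $Y\subseteq\NE(\Gmh)$ and $|\NE(\Gmh)|\le2|Y|$. It extends to every fixed $m\ge2$ by adding strictly dominated actions. On the original actions, the non-equilibria of the output then form a union of at most $2(m-1)p$ halfspaces.
\end{remark}

\begin{remark}
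The proof allows $p^{1+\eta}$ arbitrary halfspaces, while $2p$ suffice in case (i). So the least number of linear inequalities that define a listed set of vertices of the cube \cite{J} is $\Sig$-hard to approximate within a factor $p^\eta/2$.
\end{remark}

\paragraph{Concluding Remarks.}
Sparsity, bounded payoffs and large payoff gaps do not make polymatrix games learnable in polynomial time, unless $\NP=\RP$. A further condition, such as those in \cite{GH}, is needed by every method and not only by logistic regression. Our results leave two questions open. The degree in Theorem \ref{thm:main} is a large constant, and we do not know the least degree at which either hardness result begins. We also do not settle the case where the learned game may lose a constant fraction of the true equilibria.

\appendix
\section{Detailed Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:short} (Short payoffs)]
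Fix a player $i$ and keep $\mathcal N_i$. Each difference $u^i(a,x_{-i})-u^i(a',x_{-i})$ is a linear form in at most $pm^2$ payoff entries, with coefficients in $\{0,\pm1\}$. Require each form to be at least $1$, equal to $0$, or at most $-1$, according to its sign in the given game. A multiple of the given payoffs solves this system. A feasible system has a rational solution whose size is polynomial in the number of unknowns and the size of one inequality \cite[Chapter 10]{Sch}. Clearing denominators gives integer payoffs with the same best responses.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:terms} (Forbidding terms)]
Let $g_1,\dots,g_\Lambda$ be the actions of the checkers, and let $g_0$ be the constant $-1$. Suppose that term $j$ says $l_1=\dots=l_{k'}=1$, where each $l_i$ is an action or its negative. Give checker $j$ the function
\[
h=k'g_{j-1}+l_1+\dots+l_{k'}+1 .
\]
It is odd, and it is positive exactly when $g_{j-1}=1$ or the term holds. So in equilibrium $g_j=1$ exactly when one of the first $j$ terms holds.

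Add players $A$ and $B$ with $h_A=g_\Lambda-x_B-1$ and $h_B=x_A$. If $g_\Lambda=1$, equilibrium requires both $x_A=-x_B$ and $x_B=x_A$, which is impossible. If $g_\Lambda=-1$, it holds exactly when $x_A=x_B=-1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:half} (Two halfspaces per player)]
Every function of one $\pm1$ variable is affine. Hence the gain $g(x)=u^i(-a,x_{-i})-u^i(a,x_{-i})$ is affine. Take $f(x)=g(x)+B(ax_i-1)$, where $B$ is the sum of the absolute values of the coefficients of $g$, including the constant. Then $f=g$ when $x_i=a$, and $f\le0$ otherwise.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap} (Hitting sets with a gap)]
Choose a prime $Q$ with $2s^3<Q\le4s^3$. Put $X=[s]\times\mathbb F_Q\times\mathbb F_Q$ and $K=sQ$. Encode $y\in\{0,1\}^s$ by the set
\[
\Gamma(y)=\Bigl\{\Bigl(i,\ \alpha,\ \sum_{k\le i}y_k\alpha^{k-1}\Bigr):\ i\in[s],\ \alpha\in\mathbb F_Q\Bigr\},
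\]
which has size $K$. Its $i$th level is the graph of a polynomial determined by the first $i$ bits of $y$.

Let $|J|\le sK=s^2Q$. The graphs of two distinct prefixes of length $i$ share fewer than $s$ points. So any $2s^2$ such graphs cover at least $2s^2Q-2s^5>s^2Q$ points. Hence fewer than $2s^2$ prefixes of each length have their graph inside $J$. By extending prefixes one bit at a time, we can compute $\mathrm{List}(J)=\{y:\Gamma(y)\subseteq J\}$ in polynomial time.

Call $J$ \emph{bad} if $|J|\le sK$ and $\mathrm{List}(J)$ contains no witness. Let $\U=\{X\setminus J: J\text{ bad}\}$. Its members are nonempty, because $sK<|X|$. Badness is certified by giving a refuting $y'$ for each $y\in\mathrm{List}(J)$. The Cook--Levin construction therefore gives $\psi_0$.

If $y$ is a witness, then $\Gamma(y)$ is contained in no bad set, so it meets every member of $\U$. This proves (i). If $|J|\le sK$ and $J$ meets every member of $\U$, then $J$ is not bad, since it misses its own complement. So $\mathrm{List}(J)$ contains a witness. This proves (ii).
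\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:patch} (Patchworks)]
We fix coordinates from left to right. Suppose that the first $i$ are fixed, and let $\pi>0$ be the probability that a uniformly random completion lies in the halfspace. If $\pi\ge1/N$, then some element of $V$ supplies such a completion, and one more interval finishes the patchwork.

Otherwise, for $j\ge i$, let $\pi_j$ be the conditional probability of the halfspace after the coordinates up to $j$ are revealed. We have $\pi_i=\pi$ and $\pi_j\le2\pi_{j-1}$. Let $E_j$ be the event that $j$ is the first index with $\pi_j\ge N\pi$. On $E_j$ we have $\pi_j\le2N\pi$. Every completion in the halfspace lies in some $E_j$, because it has $\pi_N=1>N\pi$. Therefore
\[
\pi=\sum_{j>i}\mathbb E\bigl[\mathbf 1_{E_j}\pi_j\bigr]\le2N\pi\sum_{j>i}\Pr(E_j).
\]
So for some $j$ the event $\{\pi_j\ge N\pi\}$ has probability at least $1/(2N^2)$. This event is a halfspace, since $\pi_j$ is a nondecreasing function of the part of the linear form on $(i,j]$. Fix these coordinates according to an element of $V$ in the event. This uses one interval and multiplies $\pi$ by at least $N$. Starting from $\pi\ge N^{-T}$, we reach $\pi\ge1/N$ after at most $T-1$ such steps.
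\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local} (Local description)]
Fix a clause $C$ and a bank $b$. We construct a list of terms $F_{C,b}$ with the following property. A point at which $C$ is false avoids $F_{C,b}$ if and only if it equals $\xi(\lambda,b,\epsilon)$ for some $\lambda$ and $\epsilon$. The list enforces three conditions.

\emph{The memory $(C,b)$ stores a label.} All strips must begin with the same bit and end with the opposite bit. A strip may not return to its first value after leaving it. These conditions take $O(M)$ terms of width at most $3$. Given them, a digit equals $k$ exactly when bits $k$ and $k+1$ of its strip differ. So any particular value of an entry is expressed by $O(1)$ terms of width $2\kappa$. We forbid entries that are out of range and consecutive endpoints that are out of order. This takes $O(M^{2\kappa})$ terms.

\emph{The blocks and inactive memories follow the label.} Each of $z_v,a_v,r_v,r'_v$ is a function of four bits. The value prescribed for one of these quantities, or for a memory bit, is determined by at most four entries. They are the two endpoints of the interval containing the relevant coordinate, the element of $V$ used on that interval, and the row index. For each quantity, each interval index, and all values of these entries that put the coordinate in the interval, we forbid the wrong value. For a bit of a memory $(C',b)$ we do so only when $C'$ is true, which is a condition on at most twelve bits. This takes $O(NM^{4\kappa})$ terms.

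\emph{The active memories agree.} If $C'$ is false, then each bit of $(C',b)$ must equal the corresponding bit of $(C,b)$. This takes $O(M^4)$ terms.

These conditions restate the definition of $\xi(\lambda,b,\epsilon)$, so $F_{C,b}$ has the stated property. It has at most $M^{4\kappa+6}$ terms, all of constant width.

Now, for each clause $C$, take every consistent conjunction of a term in $F_{C,1}$, a term in $F_{C,2}$, and one of the at most $8^3$ terms that make $C$ false. A point avoids all these conjunctions exactly when, for each of its false clauses $C$, it avoids $F_{C,1}$ or avoids $F_{C,2}$. If it has no false clause, it lies in $Z$. Otherwise the condition says that it lies in $S$. The number of terms is at most $8^3M^3M^{8\kappa+12}\le M^w$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:read} (A consistent halfspace reads few variables)]
A \emph{cell} is a block or a single memory bit. Write $f=f_0+\sum_vf_v$, where $f_0$ is constant and $f_v$ is a linear form in the bits of cell $v$. Let $\gamma_v$ be the Euclidean norm of the coefficients of $f_v$. The \emph{head} consists of $L$ cells with the largest norms, and the other cells form the \emph{tail}. Put
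\[
\gamma=\min_{v\in\text{head}}\gamma_v,\qquad\sigma^2=\sum_{v\in\text{tail}}\gamma_v^2 .
\]
Let $D(f)$ consist of the variables whose blocks are in the head, together with the variables of every clause that has a memory bit in the head. Then $|D(f)|\le3L$.

Let $z$ and $c$ be as in the statement. Suppose that $f>0$ on more than a $2e^{-\ell}$ fraction of $Z(z)$. We will find a point of $S$ at which $f>0$.

\medskip\noindent\emph{Step 1: a bound from $Z(z)$.}
At a uniformly random point of $Z(z)$ the cells are independent. The bits of each cell are uniform and pairwise independent, and their joint law is invariant under negation. So $f_v$ is symmetric, has variance $\gamma_v^2$, and satisfies $|f_v|\le2\gamma_v$. In particular, its maximum $f_v^*$ on $Z(z)$ is at least $\gamma_v$.

By Hoeffding's inequality, the sum over the tail exceeds $\sigma\sqrt{8\ell}$ with probability at most $e^{-\ell}$. Each head cell has $f_v\le0\le f_v^*-\gamma$ with probability at least $1/2$. So at least $L/4$ head cells have this property, except with probability $e^{-L/8}\le e^{-\ell}$. Some point with $f>0$ lies outside both exceptional events. Therefore
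\begin{equation}\label{eq:slack}
f_0+\sum_{v\in\text{head}}f_v^*+\Delta>0,\qquad\text{where }\Delta=\sigma\sqrt{8\ell}-\frac{\gamma L}4 .
\end{equation}
It now suffices to find a point of $S$ at which every head cell contributes $f_v^*$ and the tail contributes at least $\Delta$. We use the row index $c$, and choose $b,\zeta,a,r,\epsilon$ in this order.

\medskip\noindent\emph{Step 2: the bank and the assignment.}
Choose a bank $b$ whose tail cells have total squared norm at most $\sigma^2/2$. Choose a patchwork $\zeta$ with $(1-\zeta_v)/2=z_v$ on $D(f)$. This is possible because the condition defines a subcube of density at least $2^{-3L}$.

Let $z'$ be the assignment obtained from $\zeta$ after setting row $c$ to zero. By the hypothesis on row $c$, it still agrees with $z$ on $D(f)$. So the head blocks have the same values under $z'$ as under $z$. Also, every clause with a memory bit in the head is true under $z'$. The set of active memories is now fixed. It lies in bank $b$ and contains no head cell. For each head cell, fix a value of its bits that occurs in $Z(z)$ and attains $f_v^*$.

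\medskip\noindent\emph{Step 3: keeping the variance.}
For a tail block with coefficients $\alpha_1,\dots,\alpha_4$, equation \eqref{eq:block} gives
\[
f_v=(\alpha_1+a_v\alpha_2)\,r_v+\bigl(\alpha_3+(-1)^{z'_v}a_v\alpha_4\bigr)\,r'_v .
\]
The squares of these two coefficients sum to $\gamma_v^2+a_v\omega_v$, where $\omega_v=2\alpha_1\alpha_2+2(-1)^{z'_v}\alpha_3\alpha_4$. Require that $a$ take the values of the chosen maximizers on the head blocks, and that $\sum_va_v\omega_v\ge0$ over the tail blocks. This defines a halfspace of density at least $2^{-L-1}$. Choose a patchwork $a$ in it.

The tail cells outside the active memories now contribute a linear form $\sum_i\beta_ir_i$ in the coordinates of $r$, with
\begin{equation}\label{eq:beta}
\sum_i\beta_i^2\ge\frac{\sigma^2}2\qquad\text{and}\qquad\beta_i^2\le2\gamma^2\ \text{ for all }i .
\end{equation}

\medskip\noindent\emph{Step 4: reaching $\Delta$.}
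We claim that $\sum_i\beta_ir_i\ge\Delta$ with probability at least $2^{-512\ell}$ when $r$ is uniform. If $\Delta\le0$, this follows from symmetry. Otherwise $\gamma<4\sigma\sqrt{8\ell}/L$. Put $k=128\ell$. Since $L=400\ell$, inequality \eqref{eq:beta} gives
\[
\beta_i^2<\frac{\sigma^2}{625\ell}<\frac{\sigma^2}{4k}.
\]
Form $k-1$ groups of indices greedily, closing a group once its sum of squares reaches $\sigma^2/(4k)$. Each group uses less than $\sigma^2/(2k)$ of the total. So the remaining indices form a $k$th group whose sum of squares is also at least $\sigma^2/(4k)$.

The sum $W$ of $\beta_ir_i$ over one group is symmetric and satisfies $\mathbb EW^4\le3(\mathbb EW^2)^2$. The Paley--Zygmund inequality applied to $W^2$ gives
\[
\Pr\Bigl(W\ge\frac{\sigma}{4\sqrt k}\Bigr)\ge\frac12\cdot\Bigl(\frac34\Bigr)^2\cdot\frac13>2^{-4}.
\]
The groups are independent. So with probability at least $2^{-4k}=2^{-512\ell}$, the total is at least $\sigma\sqrt k/4=\sigma\sqrt{8\ell}\ge\Delta$. This proves the claim.

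Require in addition that the at most $2L$ coordinates of $r$ in the head take the values of the chosen maximizers. The resulting set is a halfspace of density at least $2^{-2L-512\ell}\ge2^{-4L}$. Choose a patchwork $r$ in it.

\medskip\noindent\emph{Step 5: the sign.}
The label $\lambda=(c,\zeta,a,r)$ is now fixed. Changing $\epsilon$ negates every bit of the active memories and changes nothing else. Choose $\epsilon$ so that these memories make a nonnegative contribution to $f$.

At the point $\xi(\lambda,b,\epsilon)\in S$, each head cell contributes $f_v^*$ and the tail contributes at least $\Delta$. By \eqref{eq:slack}, $f$ is positive there. This contradicts the assumption that $f\le0$ on $S$.
\end{proof}

\end{document}
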